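\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\def\R{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theor}{Theorem}
\newtheorem{lem}[theor]{Lemma}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{defin}[theor]{Definition}
\newtheorem{rem}[theor]{Remark}

\title{Extending the Phase Retrieval Stability Formula to Permutation Invariant Embeddings: The Optimal Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two points, the lower Lipschitz constant of the sorting encoder equals that of real phase retrieval, and is a minimum over partitions of the key into two parts. We study how far this formula extends to $n$ points. Let $\Delta_N$ be the same minimum over partitions into $N$ parts. For keys of operator norm one, we bound the lower Lipschitz constant from below by $\Delta_N$ when $N=\lfloor (n+1)^2/4\rfloor$ and, up to polynomial factors in $n$, by $\Delta_N^2$ when $N=\lfloor n^{4/3}\rfloor$ and by $\Delta_N^3$ when $N=n$. We then construct Parseval frames in dimension $d\geq 3n$ which show that the thresholds $n^2$ and $n^{4/3}$ are optimal up to an absolute factor. In particular, the cube cannot be improved for large $n$.
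\end{abstract}

\section{Introduction}

Real phase retrieval is governed by the ways in which a frame can be split in two. Injectivity holds exactly when one part of every splitting spans the space \cite{BCE}, and stability is measured by the least singular values of the parts \cite{BCMN,BW}. Balan and Tsoukanis \cite{BT} proved that both facts carry over to the sorting encoder of two points. They asked how the two problems are related for more points.

Let $A\in\R^{d\times D}$ be a nonzero matrix, the \emph{key}, with columns $a_1,\dots,a_D$. The phase retrieval map and the sorting encoder of \cite{BHS} are
\[
\alpha_A(x)=(|\ip{x}{a_k}|)_{k=1}^D,\qquad \beta_A(X)=\,\downarrow\!(XA).
\]
Here $x\in\R^d$, $X\in\R^{n\times d}$, and $\downarrow$ sorts each column. We write $\norm{\cdot}$ for the Euclidean and Frobenius norms, and $\dist([X],[Y])=\min_{P\in S_n}\norm{X-PY}$ for the distance between orbits under row permutations. Throughout, $n,d\geq2$. Both maps have upper Lipschitz constant $B_0=\sigma_1(A)$. Our subject is the lower constant
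\[
L_n(A)=\inf_{[X]\neq[Y]}\frac{\norm{\beta_A(X)-\beta_A(Y)}}{\dist([X],[Y])}.
\]
It is positive exactly when $\beta_A$ separates orbits \cite{BHS}, in which case $A$ is called a \emph{universal key} for $\R^{n\times d}$.

For $I\subset[D]$, let $A[I]$ be the submatrix with columns in $I$, and let $\sigma_d(A[I])=\min_{\norm{v}=1}\norm{A[I]^Tv}$.

\begin{defin}
The \emph{$N$-part constant} of $A$ is
\[
\Delta_N(A)=\min\Big(\sum_{i=1}^N\sigma_d^2(A[I_i])\Big)^{1/2},
\]
where the minimum is over all partitions of $[D]$ into $N$ possibly empty sets $I_1,\dots,I_N$.
\end{defin}

Exchanging the two minimizations gives
\begin{equation}\label{eq:hyper}
\Delta_N(A)^2=\min_{\norm{v_1}=\dots=\norm{v_N}=1}\ \sum_{k=1}^D\min_{i}\ip{a_k}{v_i}^2 .
\end{equation}
Thus $\Delta_N(A)$ is the distance from $A$ to the keys whose columns lie in a union of $N$ linear hyperplanes. It is nonincreasing in $N$ and at most $\sigma_1(A)$. If $A_0$ denotes the optimal lower Lipschitz constant of $\alpha_A$, the results of \cite{BW,BT} read
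\begin{equation}\label{eq:two}
L_2(A)=A_0=\Delta_2(A).
\end{equation}

For injectivity, the extension of \eqref{eq:two} to $n$ points uses $n$ parts. An argument going back to R\'enyi \cite{Renyi} shows that $A$ is universal if $\Delta_n(A)>0$. This is how one proves that full spark keys with $D\geq n(d-1)+1$ are universal \cite{HSW,DWTLB}. The condition is not necessary, since generic keys with far fewer columns are universal when $n$ is large \cite{LS}.

The explicit stability estimates for general keys require more. The first one, in \cite{BHS}, uses $n!(d-1)+1$ columns. The closest results to ours are the following two.
\begin{enumerate}
\item Ravina's bound (see \cite[Theorem~2]{DWTLB}): if $D\geq rd((n-1)^2+1)$, then $L_n(A)\geq\min_{|I|=rd}\sigma_d(A[I])$.
\item The bound of Dym et al.\ \cite[Section~3]{DWTLB}: if for every unit vector $v$ at most $m-1$ of the numbers $|\ip{a_k}{v}|$ are below $\delta$, then $L_n(A)^2\geq\delta^2(D-n^2(m-1))$.
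\end{enumerate}
Both involve a quadratic count, whereas injectivity needs only a linear one.

We show that this difference is unavoidable, and we find what remains true with fewer parts. A bound on $L_n$ that is linear in $\Delta_N$ and valid in all dimensions requires order $n^2$ parts. A bound by $\Delta_N^2$ requires order $n^{4/3}$ parts, and $n$ parts give a bound by $\Delta_N^3$. As an application, a phase retrieval frame with nearly optimal condition number is a stable key for $n$ points.

\section{Main Results}

We begin with the lower bounds. Their constants do not depend on $d$ or $D$.

\begin{theor}\label{th:lower}
Let $A\in\R^{d\times D}$ be nonzero.
\begin{enumerate}
\item If $N\geq\lfloor (n+1)^2/4\rfloor$, then $L_n(A)\geq\Delta_N(A)$.
\item If $N\geq\lfloor n^{4/3}\rfloor$, then
\[
L_n(A)\geq\frac{\Delta_N(A)^2}{50\,n^{11/2}\,\sigma_1(A)}.
\]
\item If $N\geq n$, then
\[
L_n(A)\geq\frac{\Delta_N(A)^3}{250\,n^{15/2}\,\sigma_1(A)^2}.
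\]
\end{enumerate}
\end{theor}

\begin{rem}
For $n=2$, part 1 is the lower bound in \eqref{eq:two}. By the pigeonhole principle and \eqref{eq:hyper}, it implies the two estimates quoted above with $\lfloor (n+1)^2/4\rfloor$ in place of $(n-1)^2+1$ and $n^2$. Part 3 gives an explicit bound for every full spark key with $D\geq n(d-1)+1$.

The use of Birkhoff's theorem in this setting comes from the work in \cite{DWTLB}. Parts 2 and 3 apply R\'enyi's argument to clusters of points. Clustering at separated scales is a standard device for multiple-valued functions; see \cite{DS}.
\end{rem}

We first fix notation. By homogeneity, assume $\sigma_1(A)=1$. Take $X,Y$ with rows $x_i,y_i$, and put
\[
\delta=\dist([X],[Y])>0,\qquad \varepsilon=\norm{\beta_A(X)-\beta_A(Y)}.
\]
Let $\pi_k$ be a permutation that pairs the entries of $Xa_k$ and $Ya_k$ in sorted order. The vector $e\in\R^D$ given by
\begin{equation}\label{eq:e}
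e_k=\Big(\sum_{i=1}^n\ip{a_k}{x_i-y_{\pi_k(i)}}^2\Big)^{1/2}
\end{equation}
has norm $\varepsilon$.

For $s>0$, join two of the $2n$ labelled rows when their distance is less than $s$. Call the connected components \emph{$s$-clusters}. They have diameter less than $2ns$, and rows in different $s$-clusters are at least $s$ apart. If $s\leq t$, every $t$-cluster is a union of $s$-clusters.

Let $Q_X$ and $Q_Y$ be the sets of $X$-rows and $Y$-rows in a cluster $Q$. Its \emph{charge} is $|Q_X|-|Q_Y|$. We call $Q$ positive, negative or charged if this number is positive, negative or nonzero, respectively.

\begin{lem}\label{lem:cluster}
Let $0<s\leq t$.
\begin{enumerate}
\item[(a)] If $Q$ is a charged $s$-cluster and $b=\min(|Q_X|,|Q_Y|)$, then $\Delta_{(b+1)n}\leq\varepsilon/s$.
\item[(b)] Suppose that a positive $t$-cluster $P$ contains $p$ positive $s$-clusters, and that there are $m$ negative $s$-clusters in total. If $\varepsilon\leq s$, then $\Delta_{pm}\leq5n^2s/t$.
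\item[(c)] Suppose that a positive $s$-cluster $Q$ lies in a $t$-cluster $P$, and that exactly $h$ of all the $s$-clusters contain a $Y$-row. If $\varepsilon\leq s^2/t$, then $\Delta_{|Q_X||P_Y|+h}\leq5n^2s/t$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the following consequence of \eqref{eq:hyper}. If a list of at most $N$ nonzero vectors contains, for every $k$, a vector $v$ with $|\ip{a_k}{v}|\leq f_k\norm{v}$, then $\Delta_N\leq\norm{f}$.

(a) By symmetry, assume that $Q$ is positive. Fix $b+1$ rows in $Q_X$. Every $\pi_k$ pairs one of them, say $x$, with a row $y$ outside $Q$. There are at most $(b+1)n$ such differences $x-y$, each of length at least $s$. Take $f=e/s$.

For the other parts, choose a representative row $z_Q$ in each $s$-cluster $Q$. Replace all rows by their representatives to obtain $X',Y'$. Define $e'$ by \eqref{eq:e} for $X',Y'$, with the same permutations $\pi_k$. Then
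\begin{equation}\label{eq:eprime}
\begin{split}
\norm{e'}&\leq\varepsilon+\norm{(X-X')A}+\norm{(Y-Y')A}\\
&\leq\varepsilon+4n^{3/2}s.
\end{split}
\end{equation}

(b) Fix $k$. For each $i$, draw an arrow from the $s$-cluster of $x_i$ to that of $y_{\pi_k(i)}$. At every cluster, outdegree minus indegree is the charge. The arrows therefore decompose into cycles and paths from positive to negative clusters.

Since $P$ is positive, one of these paths starts at a positive $Q\subset P$ and ends at a negative $Q'$ outside $P$. It has at most $n$ arrows, so
\[
|\ip{a_k}{z_Q-z_{Q'}}|\leq\sqrt n\,e'_k .
\]
There are at most $pm$ such differences, each of length at least $t$. Take $f=\sqrt n\,e'/t$ and use \eqref{eq:eprime}.

(c) Every $\pi_k$ pairs some $x\in Q_X$ with some $y\notin Q$. If $y\in P$, use the vector $x-y$. It has length at least $s$, and there are at most $|Q_X||P_Y|$ possibilities. If $y\notin P$, use $z_Q-z_{Q'}$, where $Q'$ is the $s$-cluster of $y$. It has length at least $t$, and there are at most $h$ possibilities. Hence we may take $f=e/s+e'/t$, whose norm is at most $(2+4n^{3/2})s/t\leq5n^2s/t$.
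\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
It suffices to treat the smallest $N$ in each part.

\emph{1) The linear bound.} Put $K_{il}=\{k:\pi_k(i)=l\}$ and $w_{il}=\sigma_d^2(A[K_{il}])$. By \eqref{eq:e},
\begin{equation}\label{eq:w}
\varepsilon^2\geq\sum_{i,l}w_{il}\norm{x_i-y_l}^2 .
\end{equation}
We claim that, for all $I,J\subset[n]$,
\begin{equation}\label{eq:cut}
\sum_{i\in I,\,l\in J}w_{il}\geq(|I|+|J|-n)\Delta_N^2 .
\end{equation}
We may assume $|I|+|J|>n$. Each $\pi_k$ sends at most $n-|J|$ elements of $I$ outside $J$. Thus, for $1\leq b\leq|I|+|J|-n$, the $b$-th smallest $i\in I$ with $\pi_k(i)\in J$ exists. Its rank in $I$ lies between $b$ and $b+n-|J|$.

Fix $b$ and classify the indices $k$ by this pair $(i,\pi_k(i))$. We obtain a partition of $[D]$ into at most $(n+1-|J|)|J|\leq N$ nonempty sets $K^b_{il}\subset K_{il}$. Therefore
\[
\sum_{i\in I,\,l\in J}\sigma_d^2(A[K^b_{il}])\geq\Delta_N^2 .
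\]
For fixed $(i,l)$, the sets $K_{il}^b$ are disjoint as $b$ varies, so $w_{il}\geq\sum_b\sigma_d^2(A[K^b_{il}])$. Summing over $b$ proves \eqref{eq:cut}.

Consider the network with arcs of capacity $\Delta_N^2$ from a source to each $x_i$ and from each $y_l$ to a sink, and arcs of capacity $w_{il}$ from $x_i$ to $y_l$. Every cut has capacity
\[
(2n-|I|-|J|)\Delta_N^2+\sum_{i\in I,\,l\in J}w_{il}
\]
for some $I,J$. By \eqref{eq:cut}, this is at least $n\Delta_N^2$. The max-flow min-cut theorem gives a doubly stochastic matrix $S$ with $w_{il}\geq\Delta_N^2S_{il}$. By Birkhoff's theorem, $S$ is a convex combination of permutation matrices. Hence \eqref{eq:w} yields $\varepsilon\geq\Delta_N\delta$.

\emph{Setup for parts 2 and 3.} Let $(\nu,N)$ be $(2,\lfloor n^{4/3}\rfloor)$ or $(3,n)$. Put $s_0=\delta/(2n^{3/2})$. We show that, for every $\theta>0$,
\begin{equation}\label{eq:goal}
\varepsilon\leq\theta^\nu s_0\quad\Longrightarrow\quad\Delta_N\leq5n^2\theta .
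\end{equation}
This gives $\varepsilon\geq s_0(\Delta_N/(5n^2))^\nu$, as required. Since $\Delta_N\leq1$, we may assume $\theta<1$. Put $s_i=\theta^is_0$.

Some $s_0$-cluster is positive. Otherwise all charges vanish, and matching rows within clusters gives $\delta<2n^{3/2}s_0=\delta$. Let $\kappa$ be the number of charged $s_1$-clusters. In Lemma \ref{lem:cluster}(b) with $(s,t)=(s_1,s_0)$ we have $pm\leq\kappa^2/4$. This proves \eqref{eq:goal} unless
\begin{equation}\label{eq:many}
\kappa^2\geq4(N+1),
\end{equation}
which we now assume.

\emph{2) The quadratic bound.} By \eqref{eq:many}, $\kappa>2n^{2/3}$. Some charged $s_1$-cluster $Q$ therefore has $|Q|<n^{1/3}$. In Lemma \ref{lem:cluster}(a) we have $(b+1)n\leq|Q|n\leq N$, so $\Delta_N\leq\varepsilon/s_1\leq\theta$.

\emph{3) The cubic bound.} By \eqref{eq:many}, some charged $s_1$-cluster $P$ has $|P|<\sqrt n$. Exchanging $X$ and $Y$ if necessary, assume that $P$ is positive. We apply Lemma \ref{lem:cluster} with $(s,t)=(s_2,s_1)$, noting that $\varepsilon\leq s^2/t\leq s$. Let $p,m$ be as in part (b) of the lemma.

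If $pm\leq n$, part (b) proves \eqref{eq:goal}. If some negative $s_2$-cluster contains no $X$-row, part (a) proves it, with $b=0$.

In the remaining case $pm>n$, and every negative $s_2$-cluster contains at least two $Y$-rows. Thus $h\leq n-m$. Choose a positive $s_2$-cluster $Q\subset P$ with $|Q_X|\leq|P_X|/p$. Then
\[
|Q_X||P_Y|\leq\frac{|P|^2}{4p}<\frac{n}{4p}<m .
\]
So $|Q_X||P_Y|+h<n$, and part (c) proves \eqref{eq:goal}.
\end{proof}

\begin{rem}
The factor $1$ in part 1 cannot be increased, for any $n$ and $N$. Take $d=2$, $D>N$ and $a_k=(1,t^k)^T$. For nonempty $I$, the determinant and trace of $A[I]A[I]^T$ show that $\sigma_2^2(A[I])\to|I|-1$ as $t\to\infty$. Hence $\Delta_N^2\to D-N$. On the other hand, taking $Y=0$ gives $L_n^2\leq\sigma_2^2(A)\to D-1$. Now let $D\to\infty$.
\end{rem}

Part 3 gives a bound for $\beta_A$ in terms of the Lipschitz constants $A_0,B_0$ of $\alpha_A$ alone.

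\begin{cor}\label{cor:pr}
Let $\mu_n=\big(1-\frac2\pi-\frac1{24\pi n^3}\big)^{1/2}$. If $A_0>\mu_nB_0$, then $A$ is a universal key for $\R^{n\times d}$, and
\[
L_n(A)\geq\frac{(A_0-\mu_nB_0)^3}{2000\,n^{15/2}B_0^2}.
\]
\end{cor}

Xia, Xu and Xu \cite{XXX} proved that $A_0^2/B_0^2\leq1-2/\pi$ for every key, and that Gaussian keys approach this value as $D\to\infty$. The hypothesis can therefore be met for all $n$ and $d$. The proof refines their planar averaging argument.

\begin{proof}
We first show that $\Delta_2(A')\leq\mu_n\sigma_1(A')$ whenever the columns of $A'$ lie in $n$ hyperplanes. Normalize $\sigma_1(A')=1$ and put $p=1/n$. The columns in one of the hyperplanes, say $v^\perp$, form a matrix of squared operator norm at least $p$. Let $w\perp v$ be its leading left singular vector.

Project all columns onto the plane spanned by $v,w$, and write the projections as complex numbers $b_ke^{i\phi_k}$. Then $T=\sum_kb_k^2\leq2$. The polygon
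\[
Z=\sum_k[-1,1]\,b_k^2e^{2i\phi_k}
\]
has perimeter $4T$, with a segment counted twice if $Z$ is degenerate. Its circumradius is
\[
R=\max_\phi\sum_kb_k^2|\cos(2\phi-2\phi_k)|\leq2.
\]
Using orthonormal pairs in this plane in \eqref{eq:hyper} gives $\Delta_2(A')^2\leq(T-R)/2$.

The columns in $v^\perp$ project onto one line, so $Z$ has two opposite sides of length at least $2p$. It therefore lies in the disc of radius $R$ with two opposite caps of chord $2p$ removed. Comparing perimeters,
\[
4T\leq2\pi R-4R\arcsin(p/R)+4p\leq2\pi R-p^3/6.
\]
It follows that $(T-R)/2\leq\mu_n^2$, as claimed.

Now choose such an $A'$ with $\norm{A-A'}=\Delta_n(A)$. Both $\Delta_2$ and $\sigma_1$ are $1$-Lipschitz functions of the key. By \eqref{eq:two}, $A_0\leq\mu_nB_0+2\Delta_n(A)$. Apply part 3 of Theorem \ref{th:lower}.
\end{proof}

We turn to the examples.

\begin{theor}\label{th:ex}
Let $d\geq3n$ and $N\geq1$. Suppose that either
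\begin{enumerate}
\item $j=1$ and $N\leq10^{-5}n^2$, or
\item $j=2$ and $N\leq10^{-5}n^{4/3}$.
\end{enumerate}
Then there are $D$ and $c,C>0$, depending only on $n,d,N,j$, with the following property. For every sufficiently small $\eta>0$ there is $A\in\R^{d\times D}$ with $AA^T=I_d$ such that
\[
\Delta_N(A)\geq\min_{|I|\geq D/N}\sigma_d(A[I])\geq c\eta
\]
and $L_n(A)\leq C\eta^{j+1}$.
\end{theor}

\begin{rem}
When $N\geq n$, these keys are universal. The lower bound holds for every set of at least $D/N$ columns. Hence case 1 also shows that the count $(n-1)^2+1$ in Ravina's bound has the optimal order, even if one allows the loss of a factor depending on $n,d,D$.
\end{rem}

The points in the examples are indexed by the leaves of a tree, and the columns are built from random partitions of its levels.

Consider finite sets whose elements carry signs $q(u)=\pm1$. A \emph{quad} is a set with two positive and two negative elements. A real function is \emph{flat} on a set if it is a scalar multiple of $q$ there. For a partition $\Pi$, write $\varphi\perp\Pi$ if $\varphi$ sums to zero on each block.

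Let $\{u_1,\dots,u_4\}$ be a quad and $r\geq1$ an integer. Give each $u_i$ a set $C_i$ of children, $2r+3$ of sign $q(u_i)$ and $2r+2$ of the opposite sign. The signs in $C_i$ then sum to $q(u_i)$. Partition $\mathcal C=\bigcup_iC_i$ into the following quads:
\begin{itemize}
\item one quad with one child of sign $q(u_i)$ from each $C_i$;
\item for each $i$ modulo $4$, a \emph{linking} quad with two positive elements of $C_i$ and two negative elements of $C_{i+1}$;
\item for each $i$, a further $r$ \emph{inner} quads contained in $C_i$.
\end{itemize}
In each of the eight classes of children with a given parent and sign, assign the children to the available positions uniformly at random, independently of the other classes. We call the resulting partition $\Pi$ the \emph{random $r$-refinement} of the quad.

\begin{lem}\label{lem:refine}
Let $\varphi:\mathcal C\to\R$ and $\Phi(u_i)=\sum_{u\in C_i}\varphi(u)$.
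\begin{enumerate}
\item[(a)] If $\varphi$ is not flat on $\mathcal C$, then $\PP(\varphi\perp\Pi)\leq4/r$.
\item[(b)] If $\varphi$ is not flat on $\mathcal C$, then it is flat on every block of $\Pi$ with probability at most $16/r^2$.
\item[(c)] If $\Phi$ is not flat, then $\PP(\varphi\perp\Pi)\leq16/r^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $E_i$ be the event that $\varphi$ sums to zero on all inner quads of $C_i$. These four events are independent. We claim that
\begin{equation}\label{eq:switch}
\PP(E_i)\leq4/r\quad\text{if $\varphi$ is not flat on $C_i$.}
\end{equation}
If $\varphi$ is constant on both sign classes of $C_i$ but is not flat, then $E_i$ is impossible. Otherwise choose a class on which $\varphi$ is not constant, and an element $u$ with a least frequent value in that class. At least $r+1$ elements of the class have a different value. The probability that $u$ is not in an inner quad is at most $2/r$.

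Consider an assignment in $E_i$ that places $u$ in an inner quad. There are at least $r$ ways to exchange $u$ with an element $u'$ of its class that has a different value and lies outside its quad. After the exchange, $u'$ lies in the only inner quad of $C_i$ that has nonzero sum and does not contain $u$. So the new assignment determines $u'$ up to two choices. The assignments under consideration thus have total probability at most $2/r$. This proves \eqref{eq:switch}.

All three events in the lemma imply $\varphi\perp\Pi$. If $\varphi$ fails to be flat on two or more of the $C_i$, independence and \eqref{eq:switch} prove the lemma. After a cyclic relabelling, we may therefore assume that $\varphi$ is flat on each of $C_2,C_3,C_4$. We may also assume that the linking quads between them have zero sum, since otherwise all three probabilities vanish. Hence $\varphi=\lambda q$ on $C_2\cup C_3\cup C_4$, for a single $\lambda$.

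(a) If $\varphi$ is not flat on $C_1$, use \eqref{eq:switch}. If it is, its multiplier there differs from $\lambda$, and a linking quad has nonzero sum.

(b) The set $U=\{u:\varphi(u)\neq\lambda q(u)\}$ is a nonempty subset of $C_1$. If $\varphi$ is flat on every block, then $U$ is a union of inner quads. So $U$ must have $2b$ elements of each sign, for some $1\leq b\leq r$. The probability that it is such a union is
\[
\frac{\binom rb}{\binom{2r+3}{2b}\binom{2r+2}{2b}}\leq\binom{2r+2}{2}^{-1}\leq\frac{16}{r^2}.
\]

(c) We have $\Phi(u_i)=\lambda q(u_i)$ for $i=2,3,4$. If $\varphi\perp\Pi$, then $\sum_i\Phi(u_i)=0$, which forces $\Phi(u_1)=\lambda q(u_1)$. This is excluded by hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ex}]
\emph{1) The tree.} If $j=1$, put
\[
r_1=\lfloor4\sqrt N\rfloor+1,\qquad\gamma=16/r_1^2 .
\]
If $j=2$, put
\[
r_2=\lfloor(80N)^{1/4}\rfloor+1,\quad r_1=r_2^2,\quad\gamma=80/r_2^4 .
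\]
In both cases $\gamma<1/N$.

Let $V_0$ be a quad. For $1\leq\ell\leq j$, obtain $V_\ell$ by giving each element of $V_{\ell-1}$ its $4r_\ell+5$ children as above. The set $V_j$ of leaves has $n_0=2\prod_\ell(4r_\ell+5)$ elements of each sign. For $j=1$ we have $r_1\leq5\sqrt N$, so $n_0\leq50\sqrt N$. For $j=2$ we have $r_2\leq4N^{1/4}$, so $n_0\leq2898N^{3/4}$. In both cases $n_0\leq n$.

Put $\Pi_0=\{V_0\}$. Obtain a partition $\Pi_\ell$ of $V_\ell$ from independent random $r_\ell$-refinements of the quads of $\Pi_{\ell-1}$, listing each quad according to a fixed order on $V_{\ell-1}$. The assignments of children to positions form a finite set $\Omega$ with the uniform distribution. We write $\Pi_\ell^\tau$ for the partitions given by $\tau\in\Omega$.

Let $\varphi:V_\ell\to\R$ with $1\leq\ell\leq j$, and let $\Phi:V_{\ell-1}\to\R$ be its sum over children. We claim that
\begin{equation}\label{eq:prob}
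\PP(\varphi\perp\Pi_\ell)\leq\gamma\quad\text{if $\Phi$ is not flat on $V_{\ell-1}$.}
\end{equation}
For $\ell=1$ this follows from Lemma \ref{lem:refine}(c). For $\ell=2$, note that $\varphi\perp\Pi_2$ implies $\Phi\perp\Pi_1$, which has probability at most $4/r_1$ by (a). By (b), $\Phi$ is flat on all quads of $\Pi_1$ with probability at most $16/r_1^2$. Given any other $\Pi_1$, apply (c) to a quad on which $\Phi$ is not flat. Altogether,
\[
\PP(\varphi\perp\Pi_2)\leq\frac{16}{r_1^2}+\frac4{r_1}\cdot\frac{16}{r_2^2}=\gamma .
\]

\emph{2) A spanning property.} Let
\[
H_\ell=\Big\{f\in\R^{V_\ell}:\sum_{u\in V_\ell}q(u)f(u)=0\Big\}.
\]
We extend functions down the tree by giving each child the value of its parent. The signs of the children sum to the sign of the parent, so this identifies $H_{\ell-1}$ with a subspace of $H_\ell$. Let $K_\ell^\tau\subset H_\ell$ consist of the functions that are constant on each quad of $\Pi^\tau_\ell$. For $T\subset\Omega$ and $1\leq\ell\leq j$,
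\begin{equation}\label{eq:span}
|T|>\gamma|\Omega|\quad\Longrightarrow\quad H_{\ell-1}\subset\sum_{\tau\in T}K^\tau_\ell .
\end{equation}
Indeed, let $\varphi\in\R^{V_\ell}$ be orthogonal to the sum on the right. Then $\varphi\perp\Pi^\tau_\ell$ for all $\tau\in T$, so $\Phi$ is flat by \eqref{eq:prob}. Hence $\sum_{V_\ell}\varphi f=\sum_{V_{\ell-1}}\Phi f=0$ for all $f\in H_{\ell-1}$.

\emph{3) The points.} Each parent has at least nine children, so $\sum_\ell\dim H_\ell<3n_0\leq d$. Identify $\R^d$ with an external direct sum
\[
H_0\oplus\dots\oplus H_j\oplus H_*,
\]
where $H_*$ supplies the remaining dimensions. Denote the components of $a\in\R^d$ by $a^{(\ell)}$ and $a^{(*)}$. For a leaf $u$, define $z_u\in\R^d$ by
\[
\ip{a}{z_u}=\sum_{\ell=0}^j\eta^\ell a^{(\ell)}(u),\qquad a\in\R^d.
\]
The rows of $X_\eta$ are the $z_u$ with $u$ positive, and those of $Y_\eta$ are the $z_u$ with $u$ negative. Add $n-n_0$ zero rows to both.

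At $\eta=0$, the vector $z_u$ depends only on the ancestor of $u$ in $V_0$. The four ancestors give four distinct vectors, and the multiplicities of each in $X_0$ and $Y_0$ differ by one. Thus $\dist([X_\eta],[Y_\eta])$ has a positive limit as $\eta\to0$.

\emph{4) The key.} The spaces $W^\tau=K_0^\tau\oplus\dots\oplus K_j^\tau\oplus\R^d$ all have the same dimension $w$. Define a linear map $F_\eta^\tau:W^\tau\to\R^d$ by sending $(g_0,\dots,g_j,h)$ to the vector $a$ with
\begin{equation}\label{eq:column}
a^{(\ell)}=g_\ell+\eta h^{(\ell)}-h^{(\ell-1)},\qquad a^{(*)}=\eta h^{(*)},
\end{equation}
where $h^{(-1)}=0$. Let $M\geq w$ be an integer, to be fixed in step 6. In each $W^\tau$ choose $M$ vectors, independent of $\eta$, any $w$ of which form a basis. Their images under the maps $F^\tau_\eta$ are the first $M|\Omega|$ columns of a matrix $A_\eta$.

We add $D_0$ further columns that do not depend on $\eta$ or $M$. They consist of a basis of $H_*$ and, in each summand $H_\ell$, the indicators of all pairs of elements of $V_\ell$ with opposite signs. These columns span $\R^d$. Put $D=M|\Omega|+D_0$.

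\emph{5) The upper bound on $L_n$.} For a column of the form \eqref{eq:column}, telescoping gives
\[
\ip{a}{z_u}=\sum_{\ell=0}^j\eta^\ell g_\ell(u)+\eta^{j+1}h^{(j)}(u).
\]
The ancestors in $V_\ell$ of a quad of $\Pi_j^\tau$ lie in one quad of $\Pi^\tau_\ell$. So the sum on the right is constant on each quad of $\Pi_j^\tau$. It therefore takes the same multiset of values on the positive and on the negative leaves. Since sorting is nonexpansive, the sorted versions of $X_\eta a$ and $Y_\eta a$ differ by $O(\eta^{j+1})$.

For the further columns they agree exactly. Columns in $H_*$ give zero, and below a pair with opposite signs there are equally many leaves of each sign. By step 3, $L_n(A_\eta)=O(\eta^{j+1})$.

\emph{6) The lower bound on submatrices.} Let $|I|\geq D/N$. Let $T$ be the set of those $\tau$ that contribute at least $w$ columns to $I$. Then
\[
M|\Omega|/N\leq|I|\leq M|T|+w|\Omega|+D_0 .
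\]
Since $\gamma<1/N$, we can fix $M$ so large that this forces $|T|>\gamma|\Omega|$. For $\tau\in T$ and any fixed $\xi\in W^\tau$, the vector $F^\tau_\eta\xi$ is a combination of the columns in $I$, with coefficients independent of $\eta$.

Let $y$ lie in one of the summands of $\R^d$. Take $h=y$ and all $g_\ell=0$ in \eqref{eq:column}, for some $\tau\in T$. If the summand is $H_j$ or $H_*$, the result is $\eta y$. If it is $H_\ell$ with $\ell<j$, the result has $\eta y$ in component $\ell$ and $-y$ in component $\ell+1$.

In the latter case, \eqref{eq:span} gives $y=\sum_{\tau\in T}g^\tau$ with $g^\tau\in K^\tau_{\ell+1}$. Adding the images of the $g^\tau$ under $F_\eta^\tau$ cancels component $\ell+1$ and leaves $\eta y$.

By linearity, there is a matrix $R_I$, independent of $\eta$, with
\[
A_\eta[I]\,R_I=\eta I_d .
\]
Thus $\sigma_d(A_\eta[I])\geq\eta/\norm{R_I}$. There are finitely many sets $I$, so one constant works for all of them.

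\emph{7) Normalization.} The columns of $A_\eta$ are bounded for $0<\eta\leq1$, and they include a fixed spanning set. So the eigenvalues of $S=A_\eta A_\eta^T$ lie between two positive constants. The matrix $A=S^{-1/2}A_\eta$ satisfies $AA^T=I_d$ and $\beta_A(XS^{1/2})=\beta_{A_\eta}(X)$. The estimates of steps 5 and 6 therefore hold for $A$, with different constants.
\end{proof}

To combine the two theorems, let $E(n,N)$ be the infimum of all $\nu>0$ with the following property: for all $d,D$ there is $c>0$ such that $L_n(A)\geq c\,\Delta_N(A)^\nu$ for every $A\in\R^{d\times D}$ with $\sigma_1(A)=1$.

\begin{cor}
We have
\[
E(n,N)=\begin{cases}
\infty,& N<n,\\
3,& n\leq N\leq10^{-5}n^{4/3},\\
2,& n^{4/3}\leq N\leq10^{-5}n^2,\\
1,& N\geq\lfloor(n+1)^2/4\rfloor .
\end{cases}
\]
\end{cor}

\begin{proof}
The upper bounds follow from Theorem \ref{th:lower}, and the lower bounds $3$ and $2$ from Theorem \ref{th:ex}.

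To see that $E\geq1$, take a key with $\Delta_N>0$ and multiply its first row by $\eta\to0$. Then $\Delta_N$ is at least a constant times $\eta$, while $L_n\leq\sigma_d=O(\eta)$ and $\sigma_1$ has a positive limit.

For $N<n$ we use the classical polygon example. Let $a_k=e^{i\pi k/n}$, $1\leq k\leq n$, in the plane. Then $\Delta_N>0$. Let $X$ and $Y$ consist of alternate points among $e^{i\pi(2l+1)/(2n)}$, $0\leq l<2n$. Reflection in the line $\R a_k$ exchanges $X$ and $Y$, so $\beta_A(X)=\beta_A(Y)$ and $L_n=0$.
\end{proof}

The two middle ranges are nonempty only for large $n$. We have not optimized the constant $10^{-5}$.

\section{Conclusion}

The partition formula of real phase retrieval extends, as a lower bound, to the sorting encoder of $n$ points. The exponent is $1$, $2$ or $3$ according to whether one uses order $n^2$, order $n^{4/3}$ or exactly $n$ parts. For large $n$ and $d\geq3n$ these exponents are optimal, and the two transitions are located up to an absolute factor.

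Two questions remain. Our examples need dimension proportional to $n$, and we do not know the optimal exponents in a fixed dimension. Also, the margin of order $n^{-3}$ in Corollary \ref{cor:pr} may not be optimal. The polygon example is not universal and has $A_0^2/B_0^2=1-2/\pi-O(n^{-2})$ by \cite{XXX}, so a margin valid in all dimensions cannot exceed order $n^{-2}$.

\begin{thebibliography}{11}

\bibitem{BCE} R. Balan, P. Casazza, and D. Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~20, 2006.

\bibitem{BCMN} A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson, ``Saving phase: Injectivity and stability for phase retrieval,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~37, 2014.

\bibitem{BW} R. Balan and Y. Wang, ``Invertibility and robustness of phaseless reconstruction,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~38, 2015.

\bibitem{BT} R. Balan and E. Tsoukanis, ``Relationships between the phase retrieval problem and permutation invariant embeddings,'' arXiv preprint, 2023.

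\bibitem{BHS} R. Balan, N. Haghani, and M. Singh, ``Permutation-invariant representations with applications to graph deep learning,'' \emph{Appl. Comput. Harmon. Anal.}, 2025.

\bibitem{Renyi} A. R\'enyi, ``On projections of probability distributions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~3, 1952.

\bibitem{HSW} M. Holler, A. Schl\"uter, and B. Wirth, ``Dimension reduction, exact recovery, and error estimates for sparse reconstruction in phase space,'' \emph{Appl. Comput. Harmon. Anal.}, 2024.

\bibitem{DWTLB} N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan, ``Quantitative bounds for sorting-based permutation-invariant embeddings,'' arXiv:2510.22186.

\bibitem{LS} C. G. Lester and R. H. S{\o}rensen, ``How many sorted projections determine any $n$ points in $\R^k$?'' arXiv:2611.06470.

\bibitem{DS} C. De Lellis and E. Spadaro, ``$Q$-valued functions revisited,'' \emph{Mem. Amer. Math. Soc.}, vol.~211, 2011.

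\bibitem{XXX} Y. Xia, Z. Xu, and Z. Xu, ``Stability in phase retrieval: Characterizing condition numbers and the optimal vector set,'' arXiv:2404.07515.

\end{thebibliography}

\end{document}
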